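\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\pt}{\widetilde{\phi}}

\begin{document}

\title{Sharp bounds on the number of drift evaluations in exact simulation of diffusion paths with a Bessel-type boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jenkins' exact algorithm simulates a diffusion with a finite entrance boundary when its drift differs from a Bessel drift by a term with bounded derivative. We determine how far this hypothesis can be weakened, on the scale of power singularities, by any algorithm that returns a whole path and learns the drift through point evaluations. Only evaluations are counted. Suppose the algorithm must handle all perturbations of the $\delta$-dimensional Bessel drift whose derivative is at most a fixed multiple of $g(x)=\max(1,x^{-\gamma})$ and whose size obeys a corresponding bound. For $\gamma\ge2$ the boundary is required to be inaccessible. If $1+\delta/2\le\gamma<2$, no such algorithm exists. Otherwise, at every target satisfying the bounds with a factor of two to spare, the optimal expected number of evaluations is $\E\int(g(x)^2L_T^x)^{1/3}dx$ up to additive and multiplicative constants, where $L$ is local time. For targets started in the interior, with speed density comparable to the Bessel one near the boundary, this is finite if and only if $\gamma<\delta+|\delta-2|/2$. Between two boundaries, the growth of the cost of such targets with the horizon $T$ passes from $T^{1/3}$ through every exponent in $(1/3,1)$ as $\gamma$ increases, provided $\delta>2$.
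\end{abstract}

\section{Introduction}

The exact algorithms of \citet{BR05} and \citet{BPR06,BPR08} simulate a scalar diffusion without discretization error. They evaluate the drift at finitely many random points, after which the entire path can be filled in without consulting the drift again. \citet{J13} extended them to diffusions with a finite entrance boundary by proposing from a Bessel process in place of Brownian motion. His algorithm requires a certain function $\pt$ of the drift to be bounded. He identifies this as its main restriction, and asks about reflecting boundaries and other candidate processes. The goal of this paper is to find the limits of such extensions, whatever candidate is used and whether or not the algorithm is based on rejection.

For a simple example, consider the generator
\[
\frac12\frac{d^2}{dx^2}+\left[\frac{\delta-1}{2x}+b(x)\right]\frac{d}{dx},\qquad x>0,
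\]
for which $2\pt=b^2+(\delta-1)b/x+b'$. Even a constant $b\neq0$ makes $\pt$ of order $1/x$ when $\delta\ne1$. Suppose then that we allow singularities of order $g(x)=x^{-\gamma}$ at the origin. The obvious remedy is to thin a Poisson process of rate $g(Y_t)$ along the path $Y$. This uses about $\int g(x)L_T^x\,dx$ points, where $L_T^x$ is the local time at $x$ up to the horizon $T$. For a Bessel process started away from $0$, the mean of this number is finite only for $\gamma<\delta$.

We show that the number of evaluations really needed is governed instead by
\begin{equation}\label{eq:Lambda}
\Lambda_T:=\int\bigl(g(x)^2L_T^x\bigr)^{1/3}dx .
\end{equation}
Consider the classes of drifts defined in Section~\ref{sec:targets}. If $1+\delta/2\le\gamma<2$, which can happen only at a reflecting boundary, no algorithm is exact on the class (Theorem~\ref{thm:none}). Otherwise every exact algorithm uses at least of order $\E\Lambda_T$ evaluations, up to an additive constant, at each target lying well inside the class (Theorem~\ref{thm:lower}). A single algorithm attains this order at all targets at once (Theorem~\ref{thm:upper}). For interior starting points and targets with a Bessel-like speed density, the limit on the singularity is therefore
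\[
\gamma<\gamma_c:=\delta+\tfrac12|\delta-2|.
\]
For Jenkins' population growth model it follows that his algorithm, run over unit time intervals, has the optimal order in $T$. It also follows that knowing the Bessel singularity in advance saves a factor of order $\log(1/y)$ from a starting point $y$ near $0$, and no more. Our upper bounds count evaluations only. They show that the lower bounds are sharp, and are not claims about running time.

The closest earlier lower bound is due to \citet{BJL26}, who prove that work linear in the horizon is minimax optimal over a class of bounded, uniformly elliptic, time-dependent coefficients. That is a worst-case result for a class without boundaries. The bounds here hold target by target, allow singular drifts, and are often sublinear in $T$. \citet{CCRZ26} give upper bounds on the number of evaluations for rejection sampling of Langevin paths. For independent draws from a log-concave density, \citet{GW92} observed empirically that the number of evaluations in adaptive rejection sampling grows like the cube root of the number of draws; see \citet{ALCB19} for minimax results on adaptive rejection.

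Section~\ref{sec:overview} recalls the Bessel algorithm and specifies the targets and the measure of cost. Section~\ref{sec:local} collects facts about local times. The lower bound is proved in Section~\ref{sec:lower} and attained in Section~\ref{sec:upper}. Section~\ref{sec:applications} derives the threshold $\gamma_c$ and treats the growth model, Section~\ref{sec:two} treats two finite boundaries, and Section~\ref{sec:discussion} lists open questions.

\section{Overview of exact algorithms and their cost}\label{sec:overview}

Let $I$ be $(0,\infty)$ or $(0,1)$, and let $\Q_\alpha$ be the law on $C[0,T]$ of the diffusion
\[
dY_t=\alpha(Y_t)\,dt+dB_t,\qquad Y_0=y .
\]
Fix $\delta>0$ and a reference drift $\beta\in C^1(I)$. On the half-line, $\beta(x)=(\delta-1)/(2x)$. On the unit interval, $\beta(x)=(\delta-1)/(2x)$ for $x\le1/3$ and $\beta(x)=-(\delta-1)/(2(1-x))$ for $x\ge2/3$. Write $b=\alpha-\beta$ and let $\At$ be an antiderivative of $b$. Let $\mu=\exp(2\int\alpha)$ be the speed density, up to a constant factor, and $s=\int1/\mu$ the scale function.

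\subsection{Bessel-EA1 \citep{J13}}

Let $I=(0,\infty)$ and $\delta\ge2$, and let $0$ be an entrance boundary for $Y$. The density of $\Q_\alpha$ with respect to the Bessel law $\Q_\beta$ is
\[
\exp\Bigl\{\At(Y_T)-\At(y)-\int_0^T\pt(Y_t)\,dt\Bigr\},\qquad \pt=\tfrac12(b^2+2\beta b+b').
\]
Jenkins' assumptions (B3) and (B*) say that $\pt$ is bounded below and above. His algorithm proposes a Bessel path with a biased endpoint, and accepts or rejects it after evaluating $\pt(Y_t)$ at the times of a Poisson process.

\subsection{The targets}\label{sec:targets}

Let $\rho(x)$ be the smaller of $1$ and the distance from $x$ to the finite endpoints of $I$. For $\gamma\ge0$ put
\[
g=\rho^{-\gamma},\qquad \lambda=\min(\rho,g^{-1/2}).
\]
For $K>0$, the class $\cA_\gamma(K)$ consists of the drifts $\alpha=\beta+b$ such that
\begin{itemize}
\item[(C1)] $b\in C^1(I)$, $|b'|\le Kg$ and $|b|\le Kg\lambda$;
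\item[(C2)] if $\gamma\ge2$, the finite endpoints of $I$ are inaccessible.
\end{itemize}
Until Section~\ref{sec:applications}, the positive constants $c$, $C$ and those implied by $\asymp$ depend only on $\beta$, $\gamma$ and $K$. Condition (C1) gives $|\pt|\le Cg$ and $|\alpha|\le C/\lambda$.

When $\gamma\ge2$ we take $y\in I$. When $\gamma<2$, $b$ is integrable at the boundary, so $\mu$ is comparable to $\rho^{\delta-1}$ there. The boundary is then entrance for $\delta\ge2$ and regular for $\delta<2$. We make a regular boundary instantaneously reflecting, and for $\gamma<2$ we allow $y$ to be a finite endpoint. Near $0$ the equation is then understood as
\[
d(Y^2_t)=\bigl(\delta+2Y_tb(Y_t)\bigr)dt+2Y_t\,dB_t ,
\]
and similarly near $1$. The drift here is continuous and is positive at $0$, so the solution is unique in law \citep{ABBP02}. It spends zero time at $0$. The formulae of It\^o and Girsanov are applied in this form, which covers $\delta<1$.

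For $I=(0,\infty)$ and $\delta\ge2$, the union of the classes $\cA_0(K)$ is exactly the class treated by Bessel-EA1. One inclusion is $|\pt|\le Cg$. For the other, suppose $\pt$ is bounded. Then $u=e^{\At}$ solves $(x^{\delta-1}u')'=2\pt x^{\delta-1}u$. Picard iteration gives a solution $u_1$ with $u_1(0)=1$ and $u_1'=O(x)$, so near $0$ we have $u=u_1(c_1+c_2w)$ with $w'=-x^{1-\delta}u_1^{-2}$. If $c_2\neq0$ then $\int_0x^{1-\delta}u^{-2}dx<\infty$, which is impossible at an entrance boundary. Hence $b=u_1'/u_1=O(x)$. On $[1,\infty)$, a large value of $|b|$ would make the solution of $b'=2\pt-2\beta b-b^2$ blow up within distance $1/2$. So $b$ is bounded, and then so is $b'$.

\subsection{The algorithms}

An \emph{algorithm} knows $\beta,\gamma,K,y$ and $T$, and has an unlimited supply of randomness. It chooses points $x\in I$ one at a time, as measurable functions of its randomness and of the earlier answers. For each it receives $(\At(x),b(x),b'(x))$, which counts as one \emph{evaluation}. The additive constant in $\At$ is arbitrary. After $N$ evaluations the algorithm returns a continuous path, again as a measurable function of its randomness and the answers. It is \emph{exact on} $\cA_\gamma(K)$ if, for every $\alpha$ in the class, $N<\infty$ almost surely and the path has law $\Q_\alpha$.

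Algorithms that return a skeleton are included, since filling in a skeleton costs no evaluations. For example, Bessel-EA1 run over unit time intervals is exact on $\cA_0(K)$ with $\E N=O(1+T)$. Its biased endpoints can be drawn by rejection because $\At$ is Lipschitz.

Our matching bounds hold under the condition
\begin{itemize}
\item[(C*)] $\gamma<1+\frac12\min(\delta,2)$ or $\gamma\ge2$.
\end{itemize}
This fails only when $1+\delta/2\le\gamma<2$, in which case we shall see that no exact algorithm exists.

\section{Local times}\label{sec:local}

The standard facts about scalar diffusions used below may be found in \citet{BS02}. Let $L_t^x$ be the occupation density of $Y$ with respect to Lebesgue measure, and let $O_t(J)=\int_JL_t^x\,dx$. Write $T_x$ and $T_R$ for the hitting times of a point and of a closed interval.

For $x<x'$ in $I$ let $F(u)=s((u\vee x)\wedge x')$. The It\^o--Tanaka formula gives, for every bounded stopping time $\sigma$,
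\begin{equation}\label{eq:tanaka}
\frac{\E L_\sigma^x}{\mu(x)}-\frac{\E L_\sigma^{x'}}{\mu(x')}=2\,\E\bigl[F(Y_\sigma)-F(Y_0)\bigr].
\end{equation}
We combine this with the inequality of \citet{L77}. Let $X\ge0$ be continuous and adapted, and let $A\ge0$ be nondecreasing, right-continuous and predictable, with $X_0$ and $A_0$ deterministic. If $\E X_\sigma\le\E A_\sigma$ for all bounded stopping times $\sigma$, then
\begin{equation}\label{eq:lenglart}
\E X_T^{1/3}\le\tfrac52\,\E A_T^{1/3}.
\end{equation}

For an interval $J$, let $kJ$ be the concentric interval $k$ times as long, and let $g_J$ be the value of $g$ at the centre. Call $J\subset I$ \emph{short} if $|J|\le\lambda(x)/8$ for some $x\in J$. Then $2J$ is relatively compact in $I$, and $\rho$, $g$ and $\lambda$ vary by a bounded factor on $2J$. So does $\mu$, because $|\alpha|\le C/\lambda$.

When $\gamma<2$ and (C*) holds, we fix $\theta$ with $\max(0,2\gamma-2)<\theta<\min(\delta,2)$. Then
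\begin{equation}\label{eq:theta}
\frac{\mu(x)}{\mu(u)}\le C\Bigl(\frac xu\Bigr)^{\theta-1},\qquad
\mu(x)\bigl(s(u)-s(x)\bigr)\le Cx^{\theta-1}u^{2-\theta},\qquad 0<x\le u\le\tfrac13 .
\end{equation}
Put $I_*=\{\rho\ge1/4\}$ if $\gamma<2$ and $I_*=I$ if $\gamma\ge2$, so that $g\lambda^2\asymp1$ on $I_*$. Let $\Lambda_T$ and $\Lambda_T^*$ denote the integral \eqref{eq:Lambda} taken over $I$ and over $I_*$.

\begin{lemma}\label{lem:compare}
Let $\alpha\in\cA_\gamma(K)$.
\begin{itemize}
\item[(a)] If $R$ is a short closed interval of length $H$, then
\[
\E\Bigl(\frac{O_T(R)}{H}\Bigr)^{1/3}\le\frac CH\int_R\E(L_T^x)^{1/3}dx+CH^{1/3}\,\PP(T_R\le T).
\]
\item[(b)] Under (C*), $\E\Lambda_T\le C(1+\E\Lambda_T^*)$ and $\Lambda_T<\infty$ almost surely. If also $\gamma<2$, then $\E\Lambda_T\le C(1+y+T)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $x,x'\in R$, then $F(Y_t)$ is constant until $T_R$. Whichever of the two points is larger, \eqref{eq:tanaka} therefore gives $\E L_\sigma^x\le\E A_\sigma$ with $A_t=CL_t^{x'}+CH\ind\{T_R\le t\}$. This process is predictable because $Y$ is continuous. Average over $x$, apply \eqref{eq:lenglart} to $X_t=O_t(R)/H$, and then average over $x'$.

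(b) If $\gamma\ge2$, then $\Lambda_T=\Lambda^*_T$, and this is finite because the path stays in a compact subset of $I$. Let $\gamma<2$. For $x<1/4\le x'\le1/3$, \eqref{eq:tanaka} and \eqref{eq:theta} give $\E L_\sigma^x\le Cx^{\theta-1}(1+\E L_\sigma^{x'})$. Applying \eqref{eq:lenglart} and averaging over $x'$ gives
\[
\E\bigl(g(x)^2L_T^x\bigr)^{1/3}\le Cx^{(\theta-1-2\gamma)/3}(1+\E\Lambda_T^*).
\]
This is integrable at $0$ because $\theta>2\gamma-2$. A boundary at $1$ is treated in the same way. Finally, H\"older's inequality gives $\Lambda_T^*\le CT^{1/3}(\max_{t\le T}Y_t)^{2/3}$, and $\E\max_{t\le T}Y_t\le y+C(1+T)$ because the drift is bounded on $I_*$.
\end{proof}

\section{A lower bound for every exact algorithm}\label{sec:lower}

As is usual in information-based complexity \citep{TWW88}, we perturb the drift where the algorithm has not looked. Using perturbations of both signs gives a bound that holds conditionally on the path returned. We can then choose the width of the perturbation after seeing the path.

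Fix a smooth $f$ with compact support in $(-1,1)$ and with $f'=1$ on $[-1/2,1/2]$. For a short interval $J$ with centre $x_J$, put
\[
f_J(x)=\varepsilon g_J|J|^2f\Bigl(\frac{x-x_J}{|J|}\Bigr),\qquad e_J=f_J' .
\]
Then $f_J$ vanishes outside $2J$, and $e_J=\varepsilon g_J|J|$ on $J$. We choose the constant $\varepsilon>0$ so small that $|e_J'|\le Kg/2$ and $|e_J|\le Kg\lambda/2$ for every short $J$.

\begin{lemma}\label{lem:pathwise}
Let an algorithm that is exact on $\cA_\gamma(K)$ be run on $\alpha\in\cA_\gamma(K/2)$, and let $Y$ be its output. Let $J_1,\dots,J_n$ be short intervals whose doubles are disjoint, and let $E$ be the event that no evaluation is made in $\bigcup_i2J_i$. Then, almost surely,
\[
\PP(E\mid Y)\le\exp\Bigl\{-c\sum_{i=1}^ng_{J_i}^2|J_i|^2O_T(J_i)\Bigr\}.
\]
\end{lemma}

\begin{proof}
Let $e=\sum_ie_{J_i}$. The drifts $\alpha\pm e$ belong to $\cA_\gamma(K)$; condition (C2) is preserved because $e$ has compact support in $I$. Run the algorithm with the same randomness on $\At$ and on $\At\pm\sum_if_{J_i}$. On $E$ the three runs receive the same answers and return the same path. Hence $\PP(E,Y\in\Gamma)\le\Q_{\alpha\pm e}(\Gamma)$ for every Borel set $\Gamma$. This says that $\PP(E\mid Y)\le D_\pm$, where
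\[
D_\pm=\frac{d\Q_{\alpha\pm e}}{d\Q_\alpha}(Y)=\exp\Bigl\{\pm\int_0^Te(Y_t)\,dB_t-\frac12\int_0^Te(Y_t)^2dt\Bigr\}.
\]
Consequently $\PP(E\mid Y)\le(D_+D_-)^{1/2}=\exp\{-\frac12\int_0^Te(Y_t)^2dt\}$.
\end{proof}

The main result of the paper is as follows.

\begin{theorem}\label{thm:lower}
Assume (C*). For all $y$ and $T$, every algorithm that is exact on $\cA_\gamma(K)$ satisfies
\[
\E\Lambda_T\le C(1+\E N)\qquad\text{at every }\alpha\in\cA_\gamma(K/2).
\]
\end{theorem}

\begin{proof}
Take a Whitney decomposition of $I_*$ into closed intervals $R$ with disjoint interiors, such that $2R$ is short and $|R|\asymp\lambda$ on $R$. The intervals $4R$ have bounded overlap. So $\sum_RN_R\le CN$, where $N_R$ is the number of evaluations in $4R$. Fix $R$, and write
\[
H=|R|,\qquad p_R=\PP(T_R\le T),\qquad q_R=\E\int_R(g_R^2L_T^x)^{1/3}dx .
\]
Note that $g_RH^2\asymp1$ and $q_R<\infty$.

We first bound $p_R$. After reaching $R$, the path stays in $2R$ for a time $H^2$ with conditional probability at least $c$, since $|\alpha|\le C/H$ there. If this happens and $T_R\le T$, then either $Y_T\in2R$ or $O_T(2R)\ge H^2$. In the second case Lemma~\ref{lem:pathwise}, applied to $2R$, gives $\E[N_R\mid Y]\ge c$. Thus
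\begin{equation}\label{eq:pR}
p_R\le C\,\E N_R+C\,\PP(Y_T\in2R).
\end{equation}

Next we bound $q_R$. Put
\[
\bar L=\frac{O_T(R)}H,\qquad V=g_R^2H^3\bar L,\qquad a=\frac1H\int_R\min\Bigl(1,\frac{L_T^x}{\bar L}\Bigr)dx,
\]
with $a=0$ if $\bar L=0$. On $\{V\ge1\}$, divide $R$ into $n=\lfloor V^{1/3}\rfloor$ intervals $J$ of length $h=H/n$, so that $g_R^2h^3\bar L\ge1$. Their doubles lie in $4R$ and cover no point more than three times. Only countably many intervals can arise in this way, so the bound of Lemma~\ref{lem:pathwise} holds for each of them outside a single null set. Using it, and then Jensen's inequality, we obtain on $\{V\ge1\}$
\[
\E[N_R\mid Y]\ge c\sum_J\min\Bigl(1,\frac{O_T(J)}{h\bar L}\Bigr)\ge c\,na\ge\frac c2V^{1/3}a .
\]
On $\{V<1\}$ we have $V^{1/3}a\le\ind\{T_R\le T\}$. Therefore
\begin{equation}\label{eq:Va}
\E[V^{1/3}a]\le C\,\E N_R+p_R .
\end{equation}

The average of $(L_T^x/\bar L)^{1/3}$ over $R$ is at most $2a^{1/3}$. Indeed, the set $\{L_T^x\le\bar L\}$ contributes at most $a^{1/3}$ by Jensen's inequality. Its complement has relative measure at most $a$, and so contributes at most $a^{2/3}$ by H\"older's inequality. It follows that
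\[
q_R\le2\,\E[V^{1/3}a^{1/3}]\le2\bigl(\E[V^{1/3}a]\bigr)^{1/3}\bigl(\E V^{1/3}\bigr)^{2/3}.
\]
Lemma~\ref{lem:compare}(a) gives $\E V^{1/3}\le C(q_R+p_R)$. With \eqref{eq:Va} this yields
\[
q_R^3\le C(\E N_R+p_R)(q_R+p_R)^2,
\]
and hence $q_R\le C(\E N_R+p_R)$. Now insert \eqref{eq:pR} and sum over $R$ to get $\E\Lambda_T^*\le C(1+\E N)$. Lemma~\ref{lem:compare}(b) completes the proof.
\end{proof}

When (C*) fails, the obstruction is stronger than an infinite mean. The mechanism is related to the mutual singularity of path measures caused by visits to a boundary, for which see \citet{J24}.

\begin{theorem}\label{thm:none}
If $1+\delta/2\le\gamma<2$, then no algorithm is exact on $\cA_\gamma(K)$, for any $K>0$, $y$ and $T>0$.
\end{theorem}

\begin{proof}
Suppose there is one, and run it on $\alpha=\beta$. Since $\delta<2$, the event $\{T_0<T\}$ has positive probability. On this event $x^{1-\delta}L_T^x$ has a positive limit as $x\downarrow0$, namely a multiple of the local time at the reflecting boundary. The intervals $J_j=[4^{-j},\frac984^{-j}]$, $j\ge1$, are short and have disjoint doubles. On $\{T_0<T\}$, the quantity $g_{J_j}^2|J_j|^2O_T(J_j)$ is asymptotic to a positive multiple of $4^{j(2\gamma-\delta-2)}$, so its sum over $j$ diverges. By Lemma~\ref{lem:pathwise}, almost surely on this event an evaluation is made in $\bigcup_{j\ge k}2J_j$ for every $k$. Thus $N=\infty$ with positive probability.
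\end{proof}

\section{An exact algorithm attaining the bound}\label{sec:upper}

Assume (C*) throughout this section. As in \citet{CH13}, we build the path from pieces that end on leaving a small interval. We keep a stack of pieces for each interval, as is done for random walks in \citet{W96}. The saving comes from accepting or rejecting a whole stack at once, with Poisson points placed in space rather than in time. To do this we integrate the Girsanov exponent by parts in the space variable; \citet{CCRZ26} use a corresponding identity in time.

A \emph{node} is a pair $\nu=(z,h)$ with $h\in\{2^{-1},2^{-2},\dots\}$ and $z\in h\Z\cap I$. Its \emph{cell} is $J=(z-h,z+h)\subset I$, and $J^\circ=(z-h/2,z+h/2)$. A \emph{piece} at $\nu$ is a path of the target, started from $z$ and stopped when it first hits an endpoint of $J$ that belongs to $I$. Let $\eta\le1/64$ be a small constant, fixed below. The node is \emph{admissible} if $g(z)h^2\le\eta$, which implies $h\le1/8$. Its \emph{batch size} is then
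\[
m=\Bigl\lfloor\Bigl(\frac{\eta}{g(z)h^2}\Bigr)^2\Bigr\rfloor\ge1 .
\]

Admissible nodes are of two kinds. If $\rho(z)\ge2h$, then $g\asymp g(z)$ and $|\beta|+|b|\le C/h$ on the closed cell. Otherwise $\rho(z)=h$ and the cell touches the boundary, which is possible only when $\gamma<2$. For both kinds, $g\asymp g(z)$ and $|\alpha|\le C/h$ on $(z-3h/4,z+3h/4)$. So a piece reaches a given $x\in J^\circ$ with probability at least $c$, and then collects there an exponentially distributed local time with mean at least $ch$. Its total local time $\ell$ therefore satisfies
\begin{equation}\label{eq:piece}
\PP(\ell(x)\ge h)\ge c,\qquad x\in J^\circ .
\end{equation}

\begin{proposition}\label{prop:batch}
If $\eta$ is a small enough constant, then for $\alpha\in\cA_\gamma(K)$ and any admissible node, $m$ independent pieces can be generated with at most $4$ evaluations on average. The same holds for pieces started from any point of the closed cell.
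\end{proposition}

\begin{proof}
After a reflection if necessary, we may assume that $v=z+h$ belongs to $I$. Evaluate $b(v)$, and let $\mathbf P$ be the law of $m$ independent pieces of the diffusion with the known drift $\beta+b(v)$. Lay these end to end to form a process $Y$ on $[0,\tau]$, with driving Brownian motion $B$ and total local time $\ell$. Put
\[
e(x)=b(x)-b(v),\qquad \bar e(x)=K\int_x^vg,\qquad M(x)=\int_0^\tau\ind\{Y_t<x\}\,dB_t ,
\]
so that $|e|\le\bar e$ on $J$. Define
\[
r(x)=Kg(x)|M(x)|+\tfrac12\bar e(x)^2\ell(x),\qquad \Psi=\int_Jr(x)\,dx=\Psi_1+\Psi_2,
\]
where $\Psi_1$ and $\Psi_2$ come from the two terms of $r$. These quantities involve the target only through $b(v)$. We first show that
\begin{equation}\label{eq:moment}
\mathbf E\exp(2\Psi)\le3 .
\end{equation}

We need a bound $t(x)$, uniform in the starting point, on the expected time that one candidate piece spends below $x$. If $\rho(z)\ge2h$ we may take $t(x)=Ch^2$. If $J=(0,2h)$, the speed density and scale function of the candidate satisfy \eqref{eq:theta} on $J$, because $2h|b(v)|\le K$. The Green function at $x$ is at most $2\mu(x)(s(2h)-s(x))$, so we may take $t(x)=Cx^\theta h^{2-\theta}$. In both cases $\int_Jg\sqrt t\le Cg(z)h^2$; in the second case this uses $\theta/2-\gamma>-1$. Hence
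\[
\zeta:=K\int_Jg(x)\sqrt{mt(x)}\,dx\le C\eta,
\]
with $C$ independent of $\eta$. Fix $\eta$ so that $\zeta\le1/8$.

Let $p(dx)=\zeta^{-1}Kg(x)\sqrt{mt(x)}\,dx$, a probability measure on $J$, and put
\[
W(x)=\frac1{mt(x)}\int_0^\tau\ind\{Y_u<x\}\,du .
\]
Khas'minskii's lemma states that a nonnegative additive functional with mean at most $1/2$ from every starting point has exponential moment at most $2$. Apply it to each piece, and use convexity to average over the $m$ pieces. This gives $\mathbf E\exp(W(x)/2)\le2$.

A continuous martingale $X$ started from $0$ satisfies $\mathbf E\exp|X|\le2(\mathbf E\exp(2\langle X\rangle))^{1/2}$. So, by Jensen's inequality,
\[
\mathbf E\exp(4\Psi_1)\le\int\mathbf E\exp\Bigl(\frac{4\zeta|M(x)|}{\sqrt{mt(x)}}\Bigr)p(dx)
\le2\int\bigl(\mathbf E\exp(32\zeta^2W(x))\bigr)^{1/2}p(dx)\le2\sqrt2 .
\]
Since $\bar e(Y_u)=K\int_Jg(x)\ind\{Y_u<x\}\,dx$, Minkowski's inequality gives
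\[
2\Psi_2=\int_0^\tau\bar e(Y_u)^2du\le\zeta^2\Bigl(\int W^{1/2}dp\Bigr)^2\le\zeta^2\int W\,dp .
\]
Thus $\mathbf E\exp(4\Psi_2)\le2$, and \eqref{eq:moment} follows from the Cauchy--Schwarz inequality.

In particular Novikov's condition holds for $e(Y)$. The law of $m$ independent pieces of the target therefore has a density $D$ with respect to $\mathbf P$, where
\[
\log D=\int_0^\tau e(Y_u)\,dB_u-\frac12\int_0^\tau e(Y_u)^2du=-\int_J\Bigl[b'(x)M(x)+\tfrac12e(x)^2\ell(x)\Bigr]dx .
\]
The second equality uses $e(Y_u)=-\int_Jb'(x)\ind\{Y_u<x\}\,dx$ and the stochastic Fubini theorem \citep{V12}. That theorem applies because $\int_J|b'(x)|(\mathbf EM(x)^2)^{1/2}dx\le\zeta$. Setting $\psi=r+b'M+\frac12e^2\ell$, we have
\[
0\le\psi\le2r,\qquad D=\exp(\Psi)\exp\Bigl(-\int_J\psi\Bigr).
\]

Now propose from the probability measure proportional to $\exp(\Psi)\,d\mathbf P$. Draw a unit-rate Poisson process on $\{(x,u):x\in J,\ 0<u<2r(x)\}$, and accept if none of its points has $u<\psi(x)$. The accepted proposal has density $D$. Each Poisson point costs one evaluation, so one attempt costs $\mathbf E[2\Psi\exp\Psi]/\mathbf E\exp\Psi$ on average. The expected number of attempts is $\mathbf E\exp\Psi$. Including the evaluation at $v$, the expected total is
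\[
1+\mathbf E[2\Psi\exp\Psi]\le1+\mathbf E\exp(2\Psi)\le4 .\qedhere
\]
\end{proof}

Each node is given at most one batch. When the batch is used up we pass to a finer node, so that the grid is refined wherever local time accumulates.

\medskip
\noindent\begin{minipage}{\textwidth}
\textbf{Exact algorithm with batches (Batch-EA)}

\smallskip
\begin{tabular}{lp{0.88\textwidth}}
\hline
1. & Among the admissible nodes with $z/h$ odd and with $y$ in the closed cell, choose one with the largest $h$. Generate one piece from $y$ in this cell and move to its endpoint $z_0$.\\
2. & At the current point $z$, choose the admissible node $(z,h)$ with the largest $h$ whose batch is not used up.\\
3. & If this node has no batch yet, \emph{open} it by generating $m$ pieces with Proposition~\ref{prop:batch}.\\
4. & Append the next unused piece of the batch to the path and move to its endpoint.\\
5. & If the path has duration at least $T$, output its restriction to $[0,T]$. Otherwise return to 2.\\
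\hline
\end{tabular}
\end{minipage}
\medskip

The nodes required in steps 1 and 2 exist because $g(z)h^2\to0$ as a cell shrinks to a point of $I$, or to a finite endpoint when $\gamma<2$.

\begin{theorem}\label{thm:upper}
Assume (C*). For all $y$ and $T$, Batch-EA is exact on $\cA_\gamma(K)$ and satisfies
\[
\E N\le C(1+\E\Lambda_T)\qquad\text{at every }\alpha\in\cA_\gamma(K).
\]
\end{theorem}

\begin{proof}
The node chosen in step 2 is determined by the earlier pieces, and its next unused piece is independent of them. By the strong Markov property, the pieces have the same joint law as those obtained by cutting a single path $Y$ of the target according to the same rule. We work with that path. It remains to prove termination and to bound the cost. Let $m_n$ be the batch size of the node supplying the $n$th piece in step 4. Sums over $n$ run over the pieces begun before time $T$.

We claim that the number of opened nodes is at most $C\sum_n1/m_n$. First we show that each opened node $\nu=(z,h)$ has a \emph{parent} $\nu'=(z',2h)$, with $|z'-z|\le h$, which is inadmissible or used up. If $z/h$ is even, step 2 shows that we may take $z'=z$.

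Suppose that $z/h$ is odd. Then the cell $J$ is an open dyadic interval containing no point of $2h\Z$. It does not contain $z_0$, for it would then strictly contain the dyadic cell chosen in step 1, contrary to the maximality of that cell. Consider the first piece that ends in $J$, and let $(z',h')$ be its node. Then $z'\notin J$, and $h'\le h$ because the endpoint lies in $h'\Z\cap J$. As $z'$ and $z\pm h$ all belong to $h'\Z$, we must have $z'=z\pm h$. So $(z',2h)$ is a node that was passed over in step 2, and it serves as the parent.

A parent that is used up contributes $1$ to $\sum_n1/m_n$ and serves at most three nodes. If the parent of $\nu$ is inadmissible, then $\rho(z)\le\frac32\rho(z')$ gives $g(z)h^2\ge c\eta$. In that case $\nu$ has batch size at most $C$ and itself contributes at least $1/C$. This proves the claim.

Let the $n$th piece have node $(z,h)$ and local time $\ell_n$, and put
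\[
U_n=h^{-1}\,\bigl|\{x\in J^\circ:\ell_n(x)\ge h\}\bigr|\in[0,1].
\]
By \eqref{eq:piece}, the conditional mean of $U_n$ given the earlier pieces is at least $c$. Among the pieces of one node that are completed by time $T$, at most $\min(m,L_T^x/h)$ have $\ell_n(x)\ge h$. Also $1/m\le Cg(x)^2h^4$ on $J^\circ$. These pieces therefore contribute to $\sum_nU_n/m_n$ at most
\[
\frac1h\int_{J^\circ}\min\Bigl(1,\frac{L_T^x}{mh}\Bigr)dx\le\frac Ch\int_{J^\circ}\min\bigl(1,g(x)^2L_T^x\,h^3\bigr)dx .
\]
For fixed $h$ the intervals $J^\circ$ are disjoint. Moreover $\sum_hh^{-1}\min(1,uh^3)\le Cu^{1/3}$ for $u\ge0$, where the sum is over powers of two. At most one piece is in progress at time $T$. Hence
\begin{equation}\label{eq:count}
\sum_n\frac{U_n}{m_n}\le1+C\Lambda_T .
\end{equation}

The right-hand side is almost surely finite by Lemma~\ref{lem:compare}(b). The conditional Borel--Cantelli lemma for adapted variables in $[0,1]$ then gives $\sum_n1/m_n<\infty$. So finitely many nodes are opened and finitely many pieces are used, and the algorithm terminates.

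Taking expectations in \eqref{eq:count} gives $\E\sum_n1/m_n\le C(1+\E\Lambda_T)$. Whether a node is opened is independent of the randomness used to generate its batch. By Proposition~\ref{prop:batch}, $\E N$ is at most $4$ for step 1 plus $4$ times the expected number of opened nodes, which proves the bound.
\end{proof}

\section{Applications}\label{sec:applications}

For $\alpha\in\cA_\gamma(K/2)$, let $N^*$ be the infimum of $\E N$ at $\alpha$ over all algorithms that are exact on $\cA_\gamma(K)$. Put $N^*=\infty$ if there are none. Under (C*), Theorems~\ref{thm:lower} and~\ref{thm:upper} give
\begin{equation}\label{eq:law}
1+N^*\asymp1+\E\Lambda_T ,
\end{equation}
uniformly in $\alpha$, $y$ and $T$. From now on, constants may also depend on $\alpha$ and on whichever of $y$ and $T$ are held fixed.

\subsection{The strongest singularity that can be allowed}

Call a target \emph{Bessel-like} if $\At$ is bounded near the finite endpoints of $I$, or equivalently if $\mu\asymp\rho^{\delta-1}$ there. Every target is Bessel-like when $\gamma<2$. Fix $y\in I$, normalize $\mu(y)=1$, and write $S(x)=s(y)-s(x)$ and $G_T=\E_yL_T^y$. For a Bessel-like target, on $(0,y)$,
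\begin{equation}\label{eq:S}
1+S(x)\asymp\begin{cases}1,&\delta<2,\\ 1+\log(y/x),&\delta=2,\\ x^{2-\delta},&\delta>2.\end{cases}
\end{equation}

\begin{lemma}\label{lem:third}
Let the target be Bessel-like, and fix $y\in I$ and $t_0>0$. Uniformly in $0<x<y$ and $T\ge t_0$,
\[
\E_yL_T^x\asymp G_T\,\mu(x),\qquad \E_y(L_T^x)^{1/3}\asymp\frac{G_T\,\mu(x)^{1/3}}{(G_T+S(x))^{2/3}} .
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:tanaka} with $x'=y$ three times: from $y$ with $\sigma=T$, from $y$ with $\sigma=T\wedge T_x$, and from $x$ with $\sigma=T$. This gives
\[
\E_yL_T^x\le\mu(x)G_T,\qquad 2S(x)\,\PP_y(T_x\le T)\le G_T,\qquad \E_xL_T^x\le\mu(x)\bigl(G_T+2S(x)\bigr).
\]
Write $X=L_T^x$. The first two inequalities give the upper bounds, since $\E X^{1/3}\le(\E X)^{1/3}\PP(X>0)^{2/3}$.

The transition density is symmetric with respect to $\mu$, so
\[
\E_yX=\mu(x)\,\E_xL_T^y\ge\mu(x)\,\PP_x(T_y\le T/2)\,G_{T/2}.
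\]
The Markov property gives $G_{T/2}\ge G_T/2$. The probability is bounded below, because $\sup_{x<u}\E_xT_u\le Cu^2$, while from a fixed small $u$ the path reaches $y$ by time $t_0/4$ with positive probability. This proves the first lower bound. The Markov property also gives $\E_yX^2\le2\,\E_yX\,\E_xX$. By H\"older's inequality,
\[
\E_yX^{1/3}\ge\frac{(\E_yX)^{5/3}}{(\E_yX^2)^{2/3}}\ge\frac{\E_yX}{(2\,\E_xX)^{2/3}},
\]
which proves the second.
\end{proof}

\begin{theorem}\label{thm:threshold}
Let $\alpha\in\cA_\gamma(K/2)$ be Bessel-like, and let $y\in I$ and $T>0$. Then $N^*<\infty$ if and only if
\[
\gamma<\gamma_c=\begin{cases}1+\delta/2,&0<\delta\le2,\\ 3\delta/2-1,&\delta\ge2.\end{cases}
\]
\end{theorem}

\begin{proof}
If (C*) fails, then $\gamma\ge\gamma_c$ and Theorem~\ref{thm:none} applies. Otherwise we use \eqref{eq:law}. The part of $\E\Lambda_T$ away from the finite endpoints is finite, as in the proof of Lemma~\ref{lem:compare}(b). By Lemma~\ref{lem:third}, the part near an endpoint is finite exactly when
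\[
\int_0x^{(\delta-1-2\gamma)/3}(1+S(x))^{-2/3}dx<\infty .
\]
By \eqref{eq:S}, this is the stated condition. When $\delta=\gamma=2$ the integrand is of order $x^{-1}(\log(1/x))^{-2/3}$, so the integral diverges.
\end{proof}

For comparison, Lemma~\ref{lem:third} shows that the mean number of points in thinning at rate $g(Y_t)$, namely $\int g(x)\E L_T^x\,dx$, is finite exactly when $\gamma<\delta$. Such thinning therefore reaches the true threshold only in dimension $2$. The case $\gamma=1$, which includes every $b$ with $b$ and $b'$ bounded, is below $\gamma_c$ for all $\delta>0$.

\subsection{A population growth model}

After the Lamperti transform, the conditioned growth model of \citet[Section~5.2]{J13}, with positive parameters $\kappa,\omega,\tau$ and $\omega\neq2\kappa$, has $\delta=4$. Its perturbation $b$ is odd and analytic at $0$, and $b$ and $b'$ are bounded. So the drift belongs to $\cA_0(K/2)$ for large $K$. It tends to $|2\kappa-\omega|/(2\sqrt\omega)>0$ at infinity. Both parts of the next result apply to it.

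\begin{proposition}
Let $I=(0,\infty)$ and $\alpha\in\cA_0(K/2)$.
\begin{itemize}
\item[(a)] Let $\gamma=0$ and fix $y$. If $\alpha(x)\to a>0$ as $x\to\infty$, then $N^*\asymp T$ as $T\to\infty$.
\item[(b)] Let $\delta>2$, fix $T$ and let $y\downarrow0$. Then $N^*$ is bounded if $\gamma<2$, and $N^*\asymp\log(1/y)$ if $\gamma=2$.
\end{itemize}
\end{proposition}

\begin{proof}
The upper bounds for $\gamma<2$ follow from \eqref{eq:law} and Lemma~\ref{lem:compare}(b). In (a), $Y_t/t\to a$ almost surely. So with probability tending to one, every $x\in[y+1,aT/2]$ is reached by time $T-1$. Since $\E_x(L_1^x)^{1/3}\ge c$ for $x\ge1$, we get $\E\Lambda_T\ge cT$.

Now let $\gamma=2$. Levels $x>1$ contribute a bounded amount to $\E\Lambda_T$. For $x\le1$, \eqref{eq:tanaka} with $x'=1$ gives $\E L_T^x\le Cx$, so levels in $[y,1]$ contribute at most $C\log(1/y)$. For $x<y$, \eqref{eq:tanaka} with $x'=y$ gives $\E L_T^x\le Cy(x/y)^{\delta-1}$. These levels contribute at most $C\int_0^1u^{(\delta-5)/3}du<\infty$.

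For the lower bound, let $y\le x\le x_0$. The local time at $x$ before $T_{2x}$ is exponential with mean of order $x$, and $\PP(T_{2x}>T)\le Cx^2$. If $x_0$ is a small enough constant, it follows that $\PP(L_T^x\ge x)\ge c$. Hence $\E\Lambda_T\ge c\int_y^{x_0}dx/x$.
\end{proof}

By (a), no algorithm that is exact on $\cA_0(K)$ improves the order in $T$ of Bessel-EA1 run over unit intervals on this model. The class with $\gamma=2$ allows perturbations of order $1/x$, so it does not fix the coefficient of the singularity. Part (b) says that giving up this knowledge costs a logarithmic factor. The much steeper growth that \citet[Table~1]{J13} reports for EA2 as $y\downarrow0$ is thus not forced by a lack of information about the drift.

\section{Two finite boundaries}\label{sec:two}

On a bounded interval the path keeps returning to levels where the drift has already been examined. The optimal cost is then sublinear in $T$, with an exponent set by the boundaries.

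\begin{theorem}\label{thm:two}
Let $I=(0,1)$ and $\gamma<\gamma_c$. Fix $y\in I$ and a Bessel-like $\alpha\in\cA_\gamma(K/2)$. As $T\to\infty$,
\[
N^*\asymp\begin{cases}
T^{1/3},&\gamma<1+\delta/2,\\[2pt]
T^{1/3}\log T,&\delta>2,\ \gamma=1+\delta/2,\\[2pt]
T^{\frac{2(\gamma-2)}{3(\delta-2)}},&\delta>2,\ 1+\delta/2<\gamma<3\delta/2-1.
\end{cases}
\]
\end{theorem}

\begin{proof}
The diffusion is positive recurrent, so $G_T\asymp T$. Lemma~\ref{lem:third}, together with its mirror image for $x>y$, gives
\[
\E\Lambda_T\asymp T\int_0^yx^{(\delta-1-2\gamma)/3}\bigl(T+S(x)\bigr)^{-2/3}dx .
\]
If $\gamma<1+\delta/2$, the power of $x$ is integrable, and the order is $T^{1/3}$ by dominated convergence. Otherwise $\delta>2$. Splitting the integral at $x_T=T^{-1/(\delta-2)}$ gives
\[
\E\Lambda_T\asymp T\int_0^{x_T}x^{(3\delta-5-2\gamma)/3}dx+T^{1/3}\int_{x_T}^yx^{(\delta-1-2\gamma)/3}dx .
\]
The first term has order $T^{2(\gamma-2)/(3(\delta-2))}$. The second has the same order if $\gamma>1+\delta/2$, and order $T^{1/3}\log T$ if $\gamma=1+\delta/2$.
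\end{proof}

After a Lamperti transform and a rescaling, the first line applies with $\gamma=0$ to the Wright--Fisher diffusion with genic selection and equal positive mutation rates. The exponent $1/3$ cannot be lowered uniformly over the class by giving up exactness, as the following argument of Assouad type shows \citep[see][Chapter~2]{T09}.

\begin{proposition}
Let $I=(0,1)$. Suppose that for every $\alpha\in\cA_0(K)$ the output of an algorithm is within total variation distance $1/2$ of $\Q_\alpha$. If $T$ is large enough, then $\E N\ge cT^{1/3}$ for some $\alpha\in\cA_0(K)$. The constants depend only on $\beta$ and $K$.
\end{proposition}

\begin{proof}
Take $k\ge4$ short open intervals $J_i$ of length $1/(6k)$ with disjoint doubles in $(1/3,2/3)$. For $\xi\in\{-1,1\}^k$, consider the target with $\At=\sum_i\xi_if_{J_i}$. Its stationary law $\pi$ has density comparable to $\rho^{\delta-1}$, uniformly in $k$ and $\xi$. For $J=J_i$ define $u$ by
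\[
u'(x)=\frac2{\mu(x)}\int_0^x\Bigl(\frac{\ind_J}{\pi(J)}-1\Bigr)\mu .
\]
Then $|u'|\le C$, and $u$ is an affine function of $\rho^2$ near each endpoint. It\^o's formula gives
\[
\frac{O_T(J)}{\pi(J)}-T=u(Y_T)-u(y)-\int_0^Tu'(Y_t)\,dB_t .
\]
By Chebyshev's inequality, $O_T(J)\ge T\pi(J)/2$ except with probability $C/T$. When this holds,
\[
V_i:=\int_0^Te_{J_i}(Y_t)^2dt\ge v:=cT/k^3 .
\]

Estimate $\xi_i$ by the sign of
\[
\int_0^Te_{J_i}(Y_t)\bigl(dY_t-\beta(Y_t)dt\bigr)=\xi_iV_i+\int_0^Te_{J_i}(Y_t)\,dB_t .
\]
The $2^k$ laws are equivalent, so one Borel version of this statistic serves for all of them. By the exponential martingale inequality, the estimate is wrong with probability at most $C/T+\exp(-v/2)$. This is at most $1/100$ if $k=\lfloor c'T^{1/3}\rfloor$ with $c'$ small and $T$ large. An exact path then gives at most $k/10$ errors with probability at least $0.9$. The output of the algorithm does so with probability at least $0.4$.

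Now let $\xi$ be uniformly distributed. Given the algorithm's randomness and the answers it received, the signs $\xi_i$ for which no evaluation was made in $2J_i$ are independent and uniform. If $N\le k/2$ there are at least $k/2$ of them, and the conditional probability of at most $k/10$ errors tends to $0$ as $k\to\infty$. Hence $\PP(N>k/2)\ge0.3$ for large $T$, and some $\xi$ has $\E N\ge0.15k$.
\end{proof}

\section{Discussion}\label{sec:discussion}

For the classes $\cA_\gamma(K)$, the number of drift evaluations needed for an exact path is determined by the functional \eqref{eq:Lambda}. For Bessel-like targets started in the interior, the boundedness assumption of Bessel-EA1 can be relaxed to singularities of any order $\gamma<\gamma_c$. It cannot be relaxed further at finite expected cost, whatever the candidate process. The failure takes different forms at the two kinds of boundary. At an entrance boundary an exact algorithm still exists, but every such algorithm has infinite mean cost. At a reflecting boundary with $\gamma_c\le\gamma<2$, no exact algorithm exists.

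The main limitation is that Batch-EA samples from tilted path measures and uses stochastic integrals as if they were available exactly. These operations need no further information about the target, but we have not reduced them to finitely many arithmetic steps. It would be useful to have a practical algorithm with the same number of evaluations, for models in which the drift is expensive to compute.

The lower bounds concern algorithms that serve a whole class of drifts and return a whole path. They do not restrict methods that exploit a closed formula for one drift, and they do not bound the cost of sampling the process at a few fixed times. Finally, we have not treated bridges. Their normalizing constants depend on the drift, so the cancellation used in Lemma~\ref{lem:pathwise} would have to be modified.

\end{document}
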